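\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\begin{document}

\begin{center}
{\large\sc How much can bandwidth dependent nonnegative kernels gain?\\ Sharp $L_1$ bounds}\\[.2in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} For every density on the line and every sample size $n$, we show that if a nonrandom nonnegative kernel has expected $L_1$ error $\eps$, then the Epanechnikov kernel with a suitable bandwidth has error at most $Cn^2\eps^6$. Densities depending on $n$ attain this bound, up to constants, for every $\eps$ between $n^{-2/5}$ and $n^{-1/3}$. Hence the largest gain from changing the shape of a nonnegative kernel is of exact order $n^{1/3}$. On a single density, nonnegative kernels can attain the rate $n^{-2/7}$ while every fixed kernel is arbitrarily slow at all large $n$. Among densities with finite variance, the exponent $2/7$ cannot be increased.\\[.1in]
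\noindent{\bf AMS-MS Classification.} 62G07, 62G20, 60E15.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb{R}$. Any kernel $G$, that is, any integrable function with $\int G=1$, defines the estimator
\[
f_{n,G}(x)=\frac1n\sum_{j=1}^nG(x-X_j).
\]
The classical choice is $G=S_hK$, where $(S_hK)(x)=h^{-1}K(x/h)$, the shape $K$ is fixed and only the bandwidth $h$ changes with $n$. We measure the error by $R_n(G,f)=E\int|f_{n,G}-f|$. It is at most the sum of the bias $B(G)=\int|f*G-f|$ and the variation $V(G)=E\int|f_{n,G}-f*G|$.

\cite{MM} let the shape change with the bandwidth. When $f^{(s)}$ is integrable, they obtain bias $o(h^s)$ from kernels of order $s$. Their explicit kernels have the form $K_{(0)}+h^aK_{(s)}$ and converge to a kernel $K_{(0)}$ whose moments of orders $1,\dots,s$ vanish. For $s\ge2$ this limit takes negative values. We ask how much a change of shape can achieve by itself, when the kernel remains a probability density and higher orders are unavailable. To this end we compare
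\[
R_n^+(f)=\inf_{G\ge0}R_n(G,f)\qquad\text{with}\qquad R_n^K(f)=\inf_{h>0}R_n(S_hK,f).
\]
In these infima $G$ and $h$ are nonrandom, but they may depend on both $n$ and $f$.

For a bounded, even, compactly supported density $K$, \cite{DP} bounded $\liminf n^{2/5}R_n^K(f)$ from below by a positive universal constant. The work closest to ours is \cite{D88}, which gives asymptotic lower bounds for kernels depending on $n$, under a restriction on the sequence of kernels. Fixed kernels are compared with one another in \cite{D92}. For squared error, the best kernel at each $n$ was found by \cite{WL}. \cite{Cline} showed that it is asymptotically more efficient than any fixed shape when the characteristic function of $f$ has suitably regular tails. We know of no earlier inequality that bounds $R_n^K(f)$ sharply in terms of $R_n^+(f)$ for all densities.

In this note we prove that, for the Epanechnikov kernel and for any other kernel $K$ with zero mean and $|K(x)|\le C(1+|x|)^{-4}$,
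\begin{equation}\label{main}
R_n^K(f)\le C_K\,n^2R_n^+(f)^6\qquad\text{for all $n$ and all densities $f$}.
\end{equation}
No smoothness or tail condition is placed on $f$, and the competing kernels need not be symmetric, be bounded or have moments. Examples show that \eqref{main} is sharp throughout its nontrivial range, and that $\sup_fR_n^K(f)/R_n^+(f)$ is of exact order $n^{1/3}$. We then consider a single density and ask for a gain that persists at all large $n$. Every fixed kernel can be arbitrarily slow while $R_n^+(f)=O(n^{-2/7})$, and for densities with finite variance no larger exponent permits this. In all the examples, the lower bounds for fixed kernels also cover the kernels $K_{(0)}+h^aK_{(s)}$, $0<h\le1$, of every order.

The idea behind \eqref{main} is that a small error forces the convolution powers of $G$ to spread slowly, and slow spreading forces them to become smooth. This is in the spirit of the inverse theorems of \cite{NV} and \cite{Tao}, although we do not use those results. Adding level sets of a characteristic function is a method of \cite{Halasz}, and reducing a set modulo its diameter is a device used by \cite{Ruzsa}.

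\section{Main results}

We write $\|\cdot\|_p$ for the $L_p$ norm, $|\Omega|$ for Lebesgue measure and $\hat g(\xi)=\int e^{i\xi x}g(x)dx$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript or the text says otherwise. A kernel $K$ is called \emph{standard} if $|K(x)|\le C_K(1+|x|)^{-4}$ and $\int xK(x)dx=0$. Jensen's inequality and the triangle inequality give
\begin{equation}\label{basic}
B(G)\le R_n(G,f),\qquad V(G)\le2R_n(G,f),\qquad V(G)\le n^{-1/2}\int(f*G^2)^{1/2}.
\end{equation}
Also, $R_n(G,f)$ is nonincreasing in $n$, because $f_{n+1,G}$ is the average of its leave-one-out versions.

Fix a real Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-1,1]$ and $\hat\Phi=0$ outside $(-2,2)$. Put $T_\lambda g=g*S_{1/\lambda}\Phi$ and $\Delta(\lambda)=\|f-T_\lambda f\|_1$. The operators $T_\lambda$ are uniformly bounded on $L_1$. If $\hat g$ vanishes outside $[-\lambda,\lambda]$, then $g=T_\lambda g$, which yields Bernstein's inequality $\|g'\|_1\le C\lambda\|g\|_1$. For a standard $K$, Taylor's formula applied to $T_\lambda f$ gives
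\begin{equation}\label{bias}
B(S_hK)\le C_K\left(\Delta(\lambda)+h^2\|(T_\lambda f)''\|_1\right).
\end{equation}
The variation is handled through the quantity
\[
N(G)=\frac1nE\int\Big(\sum_{j=1}^nG(x-X_j)^2\Big)^{1/2}dx,\qquad G\in L_1 .
\]

\begin{lemma}\label{lemN}
a) $N$ is countably subadditive, translation invariant and nondecreasing in $|G|$. Convolution of $G$ with a probability measure does not increase $N(G)$.

\noindent b) For every kernel $G$, $V(G)\le2N(G)$ and $N(G)\le CR_n(G,f)+n^{-1/2}\|G\|_1$.

\noindent c) For all $H,F>0$,
\[
N(G)\ge\Big(1+\frac{nF\|G\|_1}{H}\Big)^{-1/2}\int_{\{|G|\ge H\}}|G|\ \int_{\{f\le F\}}f .
\]
\end{lemma}

\begin{proof}
a) This follows from the definition and Minkowski's inequality.

b) The first bound follows by symmetrization and the Cauchy--Schwarz inequality. For the second, apply the Marcinkiewicz--Zygmund inequality $E(\sum Y_j^2)^{1/2}\le CE|\sum Y_j|$ to the independent centered variables $Y_j=G(x-X_j)-f*G(x)$. This gives $N(G)\le CV(G)+n^{-1/2}\|f*G\|_1$, and we use \eqref{basic}.

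c) Let $b_j=|G(x-X_j)|$ if $|G(x-X_j)|\ge H$ and $f(X_j)\le F$, and let $b_j=0$ otherwise. For each $j$, the number of nonzero $b_i$ is at most $1+H^{-1}\sum_{i\ne j}b_i$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_jb_j^2\Big)^{1/2}\ge\sum_jb_j\Big(1+H^{-1}\sum_{i\ne j}b_i\Big)^{-1/2}.
\]
Since $Eb_i\le F\|G\|_1$, independence and Jensen's inequality show that the right side has expectation at least $n(1+nF\|G\|_1/H)^{-1/2}Eb_1$. It remains to integrate over $x$.
\end{proof}

Now let $G$ be a nonnegative kernel. A \emph{median height} of $G$ is a number $H>0$ such that $\int_{\{G\le H\}}G\ge1/2$ and $\int_{\{G\ge H\}}G\ge1/2$. Similarly, choose $F>0$, depending only on $f$, such that $\int_{\{f<F\}}f\le1/32\le\int_{\{f\le F\}}f$. Part c) of Lemma \ref{lemN} gives $1+nF/H\ge(64N(G))^{-2}$. Therefore
\begin{equation}\label{height}
H\le Cn\eps^2F\qquad\text{whenever }N(G)\le\eps\le1/128 .
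\end{equation}
Let $G_1$ be the density proportional to $G1_{\{G\le H\}}$, so that $G_1\le2G$ and $G_1\le2H$. Define
\[
q(\xi)=\Big(\int(1-\cos\xi y)G(y)dy\Big)^{1/2},\qquad\Omega_t=\{q\le t\},\qquad\Pi_m=e^{-m}\sum_{k\ge0}\frac{m^k}{k!}G^{*k}.
\]
For $m>0$, $\Pi_m$ is a probability measure with
\begin{equation}\label{poisson}
|\hat\Pi_m|=e^{-mq^2},\qquad\|f*\Pi_m-f\|_1\le mB(G).
\end{equation}
The function $q$ is even and continuous, vanishes at $0$ and tends to $1$ at infinity. It is subadditive, because $\sqrt2\,q(\xi)$ is the norm of $e^{i\xi y}-1$ in $L_2(G(y)dy)$. Thus $\Omega_t$ is compact for $t<1$, and $\Omega_t+\Omega_u\subset\Omega_{t+u}$.

\begin{lemma}\label{lemS}
a) $|\hat G_1|\ge1/2$ on $\Omega_{1/2}$, and $|\Omega_{1/2}|\le16\pi H$.

\noindent b) $|\Omega_u|\le2(u/t)|\Omega_t|$ for $0<u\le t\le1/2$.

\noindent c) For each $t\in(0,1/4]$, either $\Omega_t\subset[-CHt,CHt]$ or $|\Omega_t|\le CHt^2$.
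\end{lemma}

\begin{proof}
a) We have $1-\operatorname{Re}\hat G_1\le2q^2$ and $\int|\hat G_1|^2=2\pi\int G_1^2\le4\pi H$.

b) The set $\Omega_t$ contains the sum of $\lfloor t/u\rfloor\ge t/(2u)$ copies of $\Omega_u$. Apply the inequality $|Y+Z|\ge|Y|+|Z|$ for nonempty compact sets on the line.

c) Let $D=\max\Omega_t>0$ and $k=\lfloor1/(4t)\rfloor\ge1/(8t)$. By a theorem of \cite{Raikov}, nonempty compact subsets of the circle $\mathbb{R}/D\mathbb{Z}$ satisfy $|Y+Z|\ge\min\{D,|Y|+|Z|\}$. The image of $\Omega_t\cap[0,D]$ in this circle has measure $|\Omega_t|/2$. Hence the image of $\Omega_{kt}$ has measure at least $\min\{D,k|\Omega_t|/2\}$. The set $\Omega_{1/2}$ contains $\Omega_{kt}+\{0,D,\dots,kD\}$, so it has more than $k$ points in each residue class of that image. Therefore $16\pi H\ge k\min\{D,k|\Omega_t|/2\}$, which is the claim.
\end{proof}

The next lemma is the central step. In its proof we find a level $t$ at which $\Omega_t$ is too large for the second alternative of Lemma \ref{lemS} c). We then show that about $t^{-2}$ convolutions of $G$ produce a smooth component of fixed mass.

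\begin{lemma}\label{lemM}
Let $G$ be a nonnegative kernel with median height $H$. Suppose that $B(G)\le\eps$ and $N(G)\le\eps$, and put $A=n\eps^{5/2}$. Then $A\ge c$. Moreover, there is an absolute $c_0>0$ such that $n\eps^3\le c_0$ implies
\begin{align}
N\big(H1_{[0,1/H]}\big)&\le CA^2\eps,\label{M1}\\
\Delta(\lambda)&\le C\eps H^2\lambda^{-2}\qquad\text{for }0<\lambda\le H/A.\label{M2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\eps\le1/128$. Rescaling $f$ and $G$ together leaves $B(G)$ and $N(G)$ unchanged, so we may also assume $H=1$. Let $d\rho=|\hat G_1|^2d\xi$ and $v(u)=\rho(\Omega_u)$. Then $v\le4\pi$, and $|\Omega_u|/4\le v(u)\le|\Omega_u|$ for $u\le1/2$. By Lemma \ref{lemS},
\begin{equation}\label{vlin}
v(u)\le8(u/t)v(t)\qquad\text{for }0<u\le t\le1/2,
\end{equation}
and there is an absolute $C_1\ge1$ such that for every $u>0$
\begin{equation}\label{alt}
\Omega_u\subset[-C_1u,C_1u]\qquad\text{or}\qquad v(u)\le C_1u^2 .
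\end{equation}

Consider the densities $P_m=G_1*G_1*\Pi_m$ and $Q_m=G*G*\Pi_m$. They satisfy $P_m\le4Q_m$, $N(Q_m)\le\eps$ and $B(Q_m)\le(m+2)\eps$. By Fourier inversion $P_m$ is continuous, and
\begin{equation}\label{sup}
2\pi\|P_m\|_\infty\le\int e^{-mq^2}d\rho=\int_0^\infty v(z/\sqrt m)\,2ze^{-z^2}dz .
\end{equation}
For $M=1/(32\eps)$ we have $\int_{\{f<F\}}f*P_M\le4\big(1/32+(M+2)\eps\big)\le1/2$. So at least half of the mass of $f*P_M$ lies on $\{f\ge F\}$, a set of measure at most $1/F$. With \eqref{height}, this gives
\begin{equation}\label{low}
\|P_M\|_\infty\ge F/2\ge c\sqrt\eps/A .
\end{equation}
On the other hand, $v(u)\le Cu$ for all $u$ by \eqref{vlin}, so \eqref{sup} gives $\|P_M\|_\infty\le C\sqrt\eps$. Hence $A\ge c$.

\emph{Choice of the level.} Let $\Lambda=1600C_1$ and $t=\sup\{u\ge0:v(u)\ge\Lambda u^2\}$. Since $v\le4\pi$, we have $t\le1/2$. Since $v$ is nondecreasing, $v(t)=\Lambda t^2$. By \eqref{vlin} and the definition of $t$, $v(u)\le\Lambda(u^2+8tu)$ for all $u>0$. Substituting this in \eqref{sup} with $m=M$ and comparing with \eqref{low}, we get $1\le C(n\eps^3+At)$. If $c_0$ is small enough, it follows that
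\begin{equation}\label{tlow}
t\ge c/A .
\end{equation}

\emph{A smooth component.} Put $m=t^{-2}$, $P=P_m$, $Q=Q_m$ and $v_0=\Lambda t^2$. We have $v(tz)\le v_0\max\{1,z^2\}$, so \eqref{sup} gives $\|P\|_\infty\le v_0/\pi$. Plancherel's identity, with the integral restricted to $\Omega_t$, gives
\[
\int P^2=\frac1{2\pi}\int|\hat G_1|^2e^{-2mq^2}d\rho\ge\frac{v_0}{8\pi e^2}\ge\frac{v_0}{200}.
\]
Let $Z=\{P\ge v_0/400\}$. Since $\int P^2\le v_0/400+|Z|v_0^2/\pi^2$, we have $1/(50v_0)\le|Z|<\infty$. Next, using \eqref{alt} at $u=tz$,
\begin{align*}
|P(x+y)-P(x)|&\le\frac1{2\pi}\int_0^\infty\Big(\int_{\Omega_{tz}}\min\{2,|\xi y|\}\,d\rho(\xi)\Big)2ze^{-z^2}dz\\
&\le\frac{C_1}{2\pi}\int_0^\infty\big(2t^2z^2+tz|y|\,v(tz)\big)2ze^{-z^2}dz\le C_1v_0\big(\Lambda^{-1}+t|y|\big).
\end{align*}
For $|y|\le\ell:=1/(\Lambda t)$ the last expression is at most $v_0/800$. Consequently,
\begin{equation}\label{minor}
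Q\ge P/4\ge v_0/3200\qquad\text{on }Z+[-\ell,\ell].
\end{equation}
This set contains an interval of length $2\ell\ge4/\Lambda$. By Lemma \ref{lemN} a) and \eqref{tlow}, $N(1_{[0,1]})\le CN(Q)/v_0\le CA^2\eps$, which is \eqref{M1}.

\emph{Approximation of $f$.} Let $U$ be the uniform density on $[-\ell,\ell]$. By \eqref{minor}, $Q\ge\theta\,U*(1_Z/|Z|)$ with $\theta=1/160000$. Thus, for every $k\ge1$, there are probability measures $\pi_i$ such that
\[
Q^{*k}=\sum_{i=0}^k\binom ki\theta^i(1-\theta)^{k-i}\,U^{*i}*\pi_i .
\]
Let $\lambda\le1/A$, so that $\lambda\ell\le C$ by \eqref{tlow}. Put $g=f-T_\lambda f$ and note that $T_{\lambda/2}g=0$. For $i\ge1$ the density $U^{*i}$ is unimodal with maximum at most $C/(\ell\sqrt i)$, so its total variation has a bound of the same form. Hence
\[
\|U^{*i}*g\|_1\le\|U^{*i}-T_{\lambda/2}U^{*i}\|_1\|g\|_1\le\frac{C\|g\|_1}{\lambda\ell\sqrt{i+1}} .
\]
The resulting bound also holds for $i=0$, because $\lambda\ell\le C$. The binomial mean of $1/(i+1)$ is at most $1/(k\theta)$. Therefore $\|Q^{*k}*g\|_1\le\|g\|_1/2$ for some integer $k\le C(\lambda\ell)^{-2}$. For this $k$,
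\[
\|g\|_1\le2\|g-Q^{*k}*g\|_1\le C\|f-Q^{*k}*f\|_1\le Ck(m+2)\eps\le\frac{C\eps}{(\lambda\ell t)^2}.
\]
Since $\ell t=1/\Lambda$, this is \eqref{M2}.
\end{proof}

We can now prove \eqref{main}, in a form that also identifies the bandwidth.

\begin{theorem}\label{thm1}
Let $K$ be a standard kernel, and let $G$ be any nonnegative kernel, with median height $H$. For all densities $f$ and all $n\ge1$, we have $R_n(G,f)\ge cn^{-2/5}$ and
\[
R_n(S_{1/H}K,f)\le C_K\,n^2R_n(G,f)^6 .
\]
\end{theorem}

\begin{proof}
Put $\eps=\max\{B(G),N(G)\}$ and $A=n\eps^{5/2}$. By Lemmas \ref{lemN} and \ref{lemM},
\[
cn^{-2/5}\le\eps\le CR_n(G,f)+n^{-1/2}.
\]
This proves the first assertion for $n$ above an absolute constant, and monotonicity in $n$ extends it to all $n$. It follows that $\eps\le CR_n(G,f)$. So it suffices to bound $R_n(S_{1/H}K,f)$ by $C_Kn^2\eps^6=C_KA^2\eps$. This risk never exceeds $1+\|K\|_1$, so we may assume that $n\eps^3$ is below any given absolute constant.

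Rescale $f$ and $G$ so that $H=\eps^{-1/2}$, and put $h=1/H=\sqrt\eps$. Since $|K|\le C_K\sum_{i\in\mathbb{Z}}(1+|i|)^{-4}1_{[i,i+1]}$, Lemma \ref{lemN} and \eqref{M1} give $V(S_hK)\le C_KA^2\eps$. It remains to bound the bias. In the present scale, \eqref{height} and \eqref{M2} read
\begin{equation}\label{scaled}
F\ge c/A,\qquad\Delta(\lambda)\le C\lambda^{-2}\quad\text{for }\lambda\le1/(n\eps^3).
\end{equation}
Summing the second bound over dyadic $\lambda$ would lose a logarithm. To avoid this we use the bias of $G$ once more.

\emph{Second moments of $G$.} Let $d\nu=\eps^{-1}G(y)dy$ and $\Sigma=\int\min\{1,y^2\}d\nu$. By \eqref{scaled} there is an absolute $\lambda_0$ with $\Delta(\lambda_0)\le1/4$. For $M=1/(32\eps)$, the function $p=\Pi_M*T_{\lambda_0}f$ satisfies $\|p-f\|_1\le1/4+1/32$. Hence $\int_{\{f\ge F\}}p\ge1/2$ and $\|p\|_\infty\ge F/2\ge c/A$. For an upper bound we argue as in \cite{Esseen}. Fourier inversion and Jensen's inequality for the probability measure $\Sigma^{-1}\min\{1,y^2\}d\nu$ give
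\[
\|p\|_\infty\le C\int_{-2\lambda_0}^{2\lambda_0}e^{-Mq^2}d\xi\le C\sup_{y\ne0}\int_{-2\lambda_0}^{2\lambda_0}\exp\Big(-\frac{\Sigma(1-\cos\xi y)}{32\min\{1,y^2\}}\Big)d\xi\le C\Sigma^{-1/2}.
\]
In the last step, the range meets at most $C(1+|y|)$ periods of the integrand, and each period contributes at most $C\Sigma^{-1/2}\min\{1,1/|y|\}$. We conclude that $\Sigma\le CA^2$.

For $0<b\le1$ it follows that $\int_{|y|>b}G\le\eps\Sigma/b^2\le C(n\eps^3/b)^2$. Let $L$ be the largest integer with $2^L\le c_1/(n\eps^3)$, where $c_1\le1$ is a sufficiently small absolute constant. We may assume $L\ge0$, and then $\int_{|y|>2^{-L}}G\le1/8$. By the definition of $H$, $\int_{|y|>h/8}G\ge1/4$. Hence the nonincreasing sequence $w_j=\int_{|y|\le2^{-j}}y^2d\nu$ satisfies
\begin{equation}\label{w}
1/512\le w_j\le CA^2,\qquad0\le j\le L .
\end{equation}

\emph{The second derivative.} Put $g_0=T_1f$ and $g_j=T_{2^j}f-T_{2^{j-1}}f$ for $1\le j\le L$. By \eqref{scaled} and Bernstein's inequality, $\|g_j^{(k)}\|_1\le C2^{j(k-2)}$ for $0\le k\le3$. Let $\mathcal{D}g=\eps^{-1}(g*G-g)$. Since $\|\mathcal{D}f\|_1\le1$ and sums of consecutive $g_j$ telescope,
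\begin{equation}\label{tele}
\Big\|\sum_{j=i}^k\mathcal{D}g_j\Big\|_1\le C,\qquad0\le i\le k\le L .
\end{equation}
With $\mu=\int_{|y|\le1}y\,d\nu$, Taylor's formula gives
\begin{equation}\label{taylor}
\mathcal{D}g_j=-\mu g_j'+\tfrac12w_jg_j''+e_j,
\end{equation}
where
\[
\|e_j\|_1\le C2^j\int_{|y|\le2^{-j}}|y|^3d\nu+C2^{-j}\int_{|y|>2^{-j}}\min\{1,|y|\}d\nu .
\]
Summing the geometric series under the integrals, we obtain $\sum_j\|e_j\|_1\le C\Sigma\le CA^2$.

By \eqref{w}, \eqref{tele}, \eqref{taylor} and $A\ge c$, we have $|\mu|\,\|g_j'\|_1\le CA^2$ for each $j$. If $2^j<|\mu|$, Bernstein's inequality gives $\|g_j''\|_1\le CA^22^j/|\mu|$, and the sum over all such $j$ is at most $CA^2$. The remaining indices, if any, form an interval $i\le j\le L$, and $|\mu|\sum_{j=i}^L\|g_j'\|_1\le C|\mu|2^{-i}\le C$. So \eqref{tele} and \eqref{taylor} imply
\[
\Big\|\sum_{j=i}^kw_jg_j''\Big\|_1\le CA^2,\qquad i\le k\le L .
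\]
The numbers $1/w_j$ are nondecreasing and at most $512$, so summation by parts gives $\|\sum_{j=i}^Lg_j''\|_1\le CA^2$. Altogether, $\|(T_{2^L}f)''\|_1\le CA^2$. Also $\Delta(2^L)\le Cn^2\eps^6=CA^2\eps$ by \eqref{scaled}. Since $h^2=\eps$, \eqref{bias} yields $B(S_hK)\le C_KA^2\eps$.
\end{proof}

\noindent{\bf Remark 1.} Inequality \eqref{main} can be written as $n^{2/5}R_n^K(f)\le C_K(n^{2/5}R_n^+(f))^6$. Thus, along any sequence of sample sizes at which nonnegative kernels attain the rate $n^{-2/5}$, so does the Epanechnikov kernel. More generally, a rate $n^{-\gamma}$ with $\gamma>1/3$ passes to it as $n^{-(6\gamma-2)}$. The bandwidth $1/H$ depends only on $G$, so the same statements hold for maximal risks over any class of densities.

\medskip
We turn to examples. A \emph{compact family} is a set $\cK$ of kernels, possibly signed, that is relatively compact in $L_1$. We put $R_n^{\cK}(f)=\inf_{K\in\cK}R_n^K(f)$. A single kernel is a compact family. So is the segment $\{K_{(0)}+bK_{(s)}:0\le b\le1\}$, which contains the kernels constructed by \cite{MM}.

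Let $\phi$ be the convolution of $1_{[-1/2,1/2]}$ with an even, infinitely differentiable density supported on $[-1/2,1/2]$. Given positive integers $\omega_1<\omega_2<\cdots$ and numbers $a_k\ge0$ with $\sum a_k\le1$, define
\begin{equation}\label{ex}
f(x)=\phi(x)\Big(1+\sum_ka_k\sin2\pi\omega_kx\Big).
\end{equation}
This is a continuous density supported on $[-1,1]$ and bounded by $2$. Since $\hat\phi(2\pi j)=0$ for nonzero integers $j$, we have $|\hat f(2\pi\omega_k)|=a_k/2$. The kernels in the next lemma average $f$ only over shifts that nearly preserve selected oscillations.

\begin{lemma}\label{lemE}
Let $f$ be given by \eqref{ex}.

\noindent a) For any finite set $I$ of indices and any $\sigma,\eta_i\in(0,1]$,
\[
R_n^+(f)\le C\Big(\sigma^2+\sum_{i\in I}a_i\eta_i^2+\sum_{i\notin I}a_i\min\{1,\sigma^2\omega_i^2\}\Big)+2\Big(n\sigma\prod_{i\in I}\frac{\eta_i}2\Big)^{-1/2}.
\]
b) If $\cK$ is a compact family and $\omega_k\ge C_{\cK}$, then $R_n^{\cK}(f)\ge c_{\cK}\min\{a_k,\sqrt{\omega_k/n}\}$ for all $n$.
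\end{lemma}

\begin{proof}
a) Let $G$ be the uniform density on the symmetric set
\[
\Gamma=\{y:|y|\le\sigma,\ \operatorname{dist}(\omega_iy,\mathbb{Z})\le\eta_i\text{ for }i\in I\}.
\]
Divide $[0,1)^I$ into $\prod\lceil1/\eta_i\rceil$ boxes with sides at most $\eta_i$. Partition $[0,\sigma]$ according to the box that contains $(\omega_iy\bmod1)_{i\in I}$. Some part has measure at least $\sigma\prod(\eta_i/2)$, and all differences of its points lie in $\Gamma$. So $|\Gamma|\ge\sigma\prod(\eta_i/2)$. As $f*G^2$ is supported on $[-2,2]$, \eqref{basic} and the Cauchy--Schwarz inequality give $V(G)\le2(n|\Gamma|)^{-1/2}$.

For the bias, let $u(x)=\phi(x)\sin2\pi\omega x$, and write $\omega y$ as an integer plus $d$, where $|d|=\operatorname{dist}(\omega y,\mathbb{Z})$. Taylor's formula for $z\mapsto\phi(x+zy)\sin2\pi(\omega x+zd)$ on $[-1,1]$ gives
\[
\|u(\cdot+y)+u(\cdot-y)-2u\|_1\le C(y^2+d^2).
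\]
The same bound holds for $\phi$, with $d=0$. Since $G$ is even, averaging over $y\in\Gamma$ and summing the terms of \eqref{ex} proves a).

b) By monotonicity in $n$ we may assume $n\ge\omega_k$. By compactness there is $\tau$ such that every $K\in\cK$ satisfies $\|K\|_1\le\tau$, $\int_{|x|>\tau}|K|\le1/4$, and $|\hat K(\xi)|\le1/2$ for $|\xi|\ge\tau$. If $2\pi\omega_kh\ge\tau$, then
\[
R_n(S_hK,f)\ge B(S_hK)\ge|\hat f(2\pi\omega_k)|\,|1-\hat K(2\pi\omega_kh)|\ge a_k/4 .
\]
Now let $2\pi\omega_kh<\tau$. Since $\int_{|x|\le\tau}|K|\ge3/4$, we have $\int_{\{|K|\ge1/(8\tau)\}}|K|\ge1/2$. Lemma \ref{lemN} c), with $H=1/(8\tau h)$ and $F=2$, gives
\[
N(S_hK)\ge\tfrac12(1+16\tau^2nh)^{-1/2}\ge c_{\cK}\sqrt{\omega_k/n}.
\]
For $\omega_k\ge C_{\cK}$ the right side exceeds $2\tau n^{-1/2}$, and Lemma \ref{lemN} b) completes the proof.
\end{proof}

The following theorem shows that \eqref{main} is sharp at each $n$. Its second part shows that a single density of prescribed smoothness attains the bound along a subsequence, up to logarithms. By smoothness $r$ we mean that $f$ is $r$-H\"older if $r<1$, and that $f'$ is continuous and $(r-1)$-H\"older if $1\le r<2$.

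\begin{theorem}\label{thm2}
a) Let $\cK$ be a compact family, $n\ge1$ and $n^{-2/5}\le\eps\le n^{-1/3}$. There is an infinitely differentiable density $f$, supported on $[-1,1]$, such that
\[
R_n^+(f)\le C\eps\qquad\text{and}\qquad R_n^{\cK}(f)\ge c_{\cK}\,n^2\eps^6 .
\]
b) Let $0<r<2$. There are a density $f$ of smoothness $r$, supported on $[-1,1]$, and integers $n_k\to\infty$ such that, for every compact family $\cK$ and all large $n$ in $\{n_k\}$,
\[
R_n^+(f)\le Cn^{-\frac{5r+2}{12r+6}}\log^2n\qquad\text{and}\qquad R_n^{\cK}(f)\ge c_{\cK}\,n^{-\frac r{2r+1}}/\log n .
\]
\end{theorem}

\begin{proof}
a) In \eqref{ex} take $a_1=n^2\eps^6\le1$, all other $a_k=0$, and $\omega_1\ge\max\{n,C_{\cK}\}$. Apply Lemma \ref{lemE} with $I=\{1\}$, $\sigma=\sqrt\eps$ and $\eta_1=1/(n\eps^{5/2})\le1$. Both bounds follow, since $a_1\eta_1^2=\eps$ and $n\sigma\eta_1=\eps^{-2}$.

b) Take $\omega_1=2$, $\omega_{k+1}=2^{\omega_k}$, $a_k=2^{-k}\omega_k^{-r}$ and $n_k=\lceil\omega_k^{2r+1}\rceil$. The functions $\omega_k^{-r}\phi(x)\sin2\pi\omega_kx$ have smoothness $r$ uniformly in $k$, so $f$ has smoothness $r$. Let $n=n_k$ and $\eps=n^{-(5r+2)/(12r+6)}$. Then $n^{-2/5}\le\eps\le n^{-1/3}$ and $a_k\le n^{-r/(2r+1)}=n^2\eps^6$. Use Lemma \ref{lemE} a) with $I=\{k\}$, $\sigma=\sqrt\eps$ and $\eta_k=1/(n\eps^{5/2})$. For large $k$ it gives
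\[
R_n^+(f)\le C\big(\omega_{k-1}^2\eps+\omega_{k+1}^{-r}\big)\le C\eps\log^2n .
\]
Lemma \ref{lemE} b) gives $R_n^{\cK}(f)\ge c_{\cK}a_k$, and $2^k\le2\omega_{k-1}\le C\log n$.
\end{proof}

Since $R_n^K(f)\le1+\|K\|_1$, \eqref{main} implies $R_n^K(f)^6\le C_Kn^2R_n^+(f)^6$. Together with Theorem \ref{thm2} a) for $\eps=n^{-1/3}$, this determines the largest possible gain.

\begin{corollary}
For every standard kernel $K$ and all $n\ge1$,
\[
c_Kn^{1/3}\le\sup_f\frac{R_n^K(f)}{R_n^+(f)}\le C_Kn^{1/3},
\]
where the supremum is over all densities on $\mathbb{R}$.
\end{corollary}

\noindent{\bf Remark 2.} For $r=1$ and for $r=1+a$, the density in Theorem \ref{thm2} b) satisfies the assumptions of Theorems 1 and 2 of \cite{MM}, respectively, with $s=1$. For instance, when $r=1$ their explicit kernels have error at least $n^{-1/3-o(1)}$ along $\{n_k\}$, whereas nonnegative kernels attain $n^{-7/18+o(1)}$. By Theorem \ref{thm1}, $7/18$ is the largest exponent compatible with that lower bound for fixed kernels. If $f'$ is absolutely continuous, $f''\in L_1$ and $f$ has finite variance, then $R_n^K(f)=O(n^{-2/5})$ for standard $K$, so the gain stays bounded.

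\medskip
\noindent{\bf Remark 3.} The kernels of Lemma \ref{lemE} a) are themselves bandwidth dependent kernels in the sense of \cite{MM}. Write $G=S_hK_n$ with $h=\sqrt\sigma$. Then $K_n$ has order two and $\int u^2|K_n(u)|du\le\sigma$. When $\sigma\to0$, both kernel conditions of their Theorem 1 hold with $s=2$.

\medskip
The gain in Theorem \ref{thm2} b) is obtained along a sparse sequence of sample sizes. Our last result concerns a gain that holds at every large sample size. For this the kernel has to follow two oscillations at once, and the critical exponent becomes $2/7$.

\begin{theorem}\label{thm3}
a) For every positive sequence $\delta_n\to0$ there is a continuous density $f$, supported on $[-1,1]$, such that $R_n^+(f)=O(n^{-2/7})$ and, for every compact family $\cK$, $R_n^{\cK}(f)\ge\delta_n$ for all large $n$.

\noindent b) For every $\gamma>2/7$ there is $\gamma'>0$ with the following property. If $f$ has finite variance and $R_n^+(f)=O(n^{-\gamma})$, then for every standard kernel $K$ we have $R_n^K(f)\le n^{-\gamma'}$ for infinitely many $n$.
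\end{theorem}

\begin{proof}
a) Put $\omega_0=1$ and $a_1=1/2$. For $k=2,3,\dots$ set $a_k=\min\{a_{k-1}/2,\omega_{k-2}^{-2}\}$, and then choose an integer $\omega_{k-1}>\omega_{k-2}$ such that $\delta_n\le a_k/k$ for all $n>\omega_{k-1}$. Define $f$ by \eqref{ex}. If $\omega_{k-1}<n\le\omega_k$ and $k$ is large, Lemma \ref{lemE} b) gives $R_n^{\cK}(f)\ge c_{\cK}a_k\ge\delta_n$.

For the upper bound, let $n$ be large and $\eps=n^{-2/7}$. Now choose $k$ with $a_{k+1}\le\eps<a_k$. Apply Lemma \ref{lemE} a) with $I=\{k-1,k\}$, $\sigma=\sqrt\eps/\omega_{k-2}$ and $\eta_i=\sqrt{\eps/a_i}$. In the first bracket, the indices below $k-1$ contribute at most $\eps$, those in $I$ contribute $2\eps$, and those above $k$ contribute at most $2a_{k+1}\le2\eps$. Since $a_k\le\omega_{k-2}^{-2}$, we have $n\sigma\eta_{k-1}\eta_k\ge n\eps^{3/2}=\eps^{-2}$. Thus $R_n^+(f)\le C\eps$.

b) In this part constants may depend on $f$, $K$ and $\gamma$. Fix $\kappa\in(0,1/2)$, depending only on $\gamma$, with $7/2-\kappa>1/\gamma$. Let $n$ be large and define $\eps$ by $n=\eps^{\kappa-7/2}$. By the hypothesis and Lemma \ref{lemN} b), there is a nonnegative kernel $G$ with $B(G)\le\eps$ and $N(G)\le\eps$. By Lemma \ref{lemS} a) and \eqref{height},
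\begin{equation}\label{vol}
|\Omega_{1/2}|\le16\pi H\le C\eps^{\kappa-3/2}.
\end{equation}
We have $q^2|\hat f|\le|1-\hat G||\hat f|\le\eps$, so $q\le\sqrt{2\eps}$ on a fixed neighborhood of $0$. By subadditivity, $\Omega_{1/6}\supset[0,c\eps^{-1/2}]$.

Let $u=\eps^{1/2-\kappa/3}$. Suppose that $\Omega_u$ contains points $\xi_1\ge1/\eps$ and $\xi_2\ge\xi_1/\eps$. Then the intervals $i\xi_1+j\xi_2+[0,c\eps^{-1/2}]$, for integers $0\le i,j\le1/(6u)$, are disjoint and lie in $\Omega_{1/2}$. Their total length is at least $c\eps^{2\kappa/3-3/2}$, which contradicts \eqref{vol}. Let $\lambda$ be the least point of $\Omega_u\cap[1/\eps,\infty)$, or $\lambda=1/\eps$ if there is none. We have shown that
\begin{equation}\label{bands}
\Omega_u\subset\{|\xi|\le1/\eps\}\cup\{\lambda\le|\xi|\le\lambda/\eps\}.
\end{equation}
We claim that
\begin{equation}\label{two}
\Delta(\lambda/\eps)\le C\eps^{\kappa/2},\qquad\|T_{\lambda/2}(f-T_{1/\eps}f)\|_1\le C\eps^{\kappa/2}.
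\end{equation}
Let $W$ be either of the operators $\mathrm{Id}-T_{\lambda/\eps}$ and $T_{\lambda/2}(\mathrm{Id}-T_{1/\eps})$. It is convolution with a signed measure whose total variation and second absolute moment are bounded. By \eqref{bands}, the Fourier transform of this measure vanishes on $\Omega_u$. Let $m=\lceil\eps^{\kappa/2-1}\rceil$. Expanding the $m$th convolution power of $G=\frac12G_1+\frac12(2G-G_1)$, we get
\[
G^{*m}=2^{-m}(2G-G_1)^{*m}+G_2,\qquad0\le G_2\le2H,\qquad\int G_2\le1 .
\]
By \eqref{poisson} and Plancherel's identity, the function $p=f*G_2*\Pi_m$ satisfies
\[
\|p-f\|_1\le2m\eps+2^{-m}\le C\eps^{\kappa/2},\qquad\|Wp\|_2\le C\sqrt H\,e^{-mu^2}\le C\eps^2,
\]
where we used \eqref{vol} and $mu^2\ge\eps^{-\kappa/6}$. Hence $\int_{|x|\le1/\eps}|Wf|\le C\eps^{\kappa/2}+C\eps^{3/2}$. As $f$ has finite variance, $\int x^2|Wf|\le C$, and so $\int_{|x|>1/\eps}|Wf|\le C\eps^2$. This proves \eqref{two}.

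Apply \eqref{two} along sample sizes $n_{i+1}=n_i^2$. We obtain numbers $\lambda_i$ and $\eps_i$ with $\eps_{i+1}=\eps_i^2$. Note that $\Delta(\beta)\le C\Delta(\alpha)$ whenever $\beta\ge2\alpha$, because then $T_\beta T_\alpha=T_\alpha$. If $\lambda_{i+1}\ge4\lambda_i/\eps_i$, the two bounds in \eqref{two} give
\[
\Delta(\eps_i^{-2})=\Delta(1/\eps_{i+1})\le C\eps_{i+1}^{\kappa/2}+C\Delta(\lambda_{i+1}/2)\le C\eps_{i+1}^{\kappa/2}+C\Delta(\lambda_i/\eps_i)\le C\eps_i^{\kappa/2}.
\]
If $\lambda_{i+1}\ge4\lambda_i/\eps_i$ for only finitely many $i$, then $\lambda_i\eps_i^2$ is eventually nonincreasing. In that case $2\lambda_i/\eps_i\le\eps_i^{-4}$ for all large $i$, and the first bound in \eqref{two} applies. In either case,
\[
\Delta(\eps_i^{-4})\le C\eps_i^{\kappa/2}\qquad\text{for infinitely many }i .
\]
For such $i$, take the bandwidth $h=\eps_i^5$ and the sample size $n=\lceil\eps_i^{-7}\rceil$. By \eqref{bias} and Bernstein's inequality, $B(S_hK)\le C(\eps_i^{\kappa/2}+h^2\eps_i^{-8})\le C\eps_i^{\kappa/2}$. By \eqref{basic} and the Cauchy--Schwarz inequality with weight $1+x^2$, $V(S_hK)\le C(nh)^{-1/2}\le C\eps_i$. Thus $R_n^K(f)\le Cn^{-\kappa/14}$ for infinitely many $n$, and we may take $\gamma'=\kappa/15$.
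\end{proof}

\end{document}
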